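\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\fs}{f_\star}
\newcommand{\eqdef}{\triangleq}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}(\beta,\mu)}
\newcommand{\cG}{\mathcal{G}(\beta,\mu)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\rset}{\mathbb{R}}

\title{Epoch periodograms need not identify the memory parameter:\\ an example and two minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian series of length $N$ with memory parameter $d\in(-1/2,1/2)$ is cut into disjoint epochs of length $n$. For every $n$ and any two values of $d$, we construct two processes whose epoch periodograms, at all non-zero Fourier frequencies and over infinitely many epochs, have exactly the same joint law. Suppose that the short-memory factor has smoothness $\beta\in(0,2]$ at the origin and that $d$ ranges over a compact interval containing $0$. Then no way of combining these periodograms has a maximal mean-square error of smaller order than $n^{-2\beta}$, however many epochs there are. This floor comes from the loss of one sign per epoch. If the complex Fourier coefficients of at least two epochs are kept and $n\ge3$, the optimal mean-square error has the exact order
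$N^{-2\beta/(2\beta+1)}\vee(Nn^{4-4d})^{-2\beta/(2\beta+5-4d)}$.
It is attained by an explicit estimator which uses $\beta$ but not $d$.
\end{abstract}

\section{Introduction}

Consider a centred stationary Gaussian sequence $\{X_t\}$ whose spectral density factorizes as
\begin{equation}\label{eq:model}
f(\omega)=|\omega|^{-2d}\fs(\omega),\qquad \omega\in[-\pi,\pi],\quad d\in(-1/2,1/2),
\end{equation}
where $\fs$ is positive and continuous at the origin. The classical estimator of the memory parameter $d$ is the log-periodogram regression of \citet{gph}, analysed by \citet{rob} and \citet{hdb}. When $\fs(\omega)=\fs(0)+O(|\omega|^\beta)$ with $0<\beta\le2$, \citet{grs} proved that the optimal rate of convergence from $N$ observations is $N^{-\beta/(2\beta+1)}$.

Very long records are conveniently processed in blocks, as \citet{bt} did for parametric models. \citet{rmsf07,rmsf10} brought this idea to the model \eqref{eq:model}. They cut the sample into $g$ \emph{epochs} of length $n=N/g$, average the periodograms of the epochs, and run the regression on the logarithm of the average. For fixed $g$ and smooth $\fs$, their optimal mean-square error (MSE) is proportional to $\{g\psi'(g)\}^{4/5}N^{-4/5}$, where $\psi$ is the digamma function, and this decreases with $g$. They also show that the Fourier coefficients of different epochs remain correlated. One may therefore hope to go further, by using many short epochs and by combining their periodograms in a way that exploits this dependence.

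This paper gives limits to such improvements. The first is an example. For every $n$, two processes with arbitrary distinct memory parameters can produce the same law for the whole time-ordered array of epoch periodograms at the non-zero Fourier frequencies. Both processes satisfy the assumptions of \citet{rmsf07}. Over a smoothness class in which the range of $d$ contains $0$, the example forces a maximal MSE of order at least $n^{-2\beta}$ for every $g$. This applies to every estimator that ignores the mean and the sign of each epoch, and the minimax MSE of those estimators has order $n^{-2\beta}+N^{-2\beta/(2\beta+1)}$.

The second limit concerns estimators that keep the phases of the Fourier coefficients. For $n\ge3$ and $g\ge2$, their optimal MSE has order
\begin{equation}\label{eq:rate-intro}
N^{-2\beta/(2\beta+1)}\vee\big(Nn^{4-4d}\big)^{-2\beta/(2\beta+5-4d)} .
\end{equation}
Thus the full-sample rate survives exactly when $n$ is at least of order $N^{1/(2\beta+1)}$. Below that length the phases matter, and the exponent depends on $d$. With phases, epochs of three observations give a polynomial rate, whereas epochs of two do not identify $d$. We prove the minimax results more generally when a polynomial is removed from each epoch.

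The closest earlier lower bound is that of \citet{grs}, whose two-point method we use for \eqref{eq:rate-intro}. It concerns unrestricted estimators and does not depend on $n$. Non-uniqueness of a deterministic signal given its sampled spectrogram is a known theme in phase retrieval \citep{gl}, and it is obvious that an epoch can be negated without changing its periodogram. The point of our example is that a change of signs can map one \emph{stationary} law to another with a different memory parameter. Removing the epoch means amounts to observing the differenced series with periodic gaps. The condition under which such gaps leave all autocovariances estimable goes back to \citet{jones} and \citet{parzen}, and it is the reason for the condition $n\ge3$. Estimation of $d$ under level shifts has been studied by \citet{mp}, who trim the contaminated low frequencies. When $n$ is small, our estimator instead works at frequencies far below $1/n$.

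Section~\ref{sec:example} contains the example and a converse to it. Section~\ref{sec:rates} introduces the estimator and states the two minimax rates. The proofs occupy Sections~\ref{sec:proof1} to~\ref{sec:proof34}.

\paragraph{Notations:} We write $\eqdef$ for a definition, $\wedge$ and $\vee$ for minimum and maximum, and $\|\omega\|$ for the distance from $\omega$ to $2\pi\zset$. Spectral densities are extended with period $2\pi$, and $\PE[X_0X_\tau]=\int_{-\pi}^\pi f(\omega)\rme^{\rmi\tau\omega}\rmd\omega$. Integrals without limits are over $[-\pi,\pi]$. We fix $\beta\in(0,2]$, $\mu>0$, an integer $p\ge1$, and a compact interval $D\subset(-1/2,1/2)$ of positive length. The positive constants $c$ and $C$ depend only on these and may change from line to line.

\section{Some limitations of the periodograms of the epochs}\label{sec:example}

Let $N=gn$ with $n\ge2$, and let $\omega_k\eqdef2\pi k/n$. The discrete Fourier transform (DFT) and the periodogram of epoch $\ell$ are
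\[
d_{\ell,n}(\omega_k)\eqdef(2\pi n)^{-1/2}\sum_{t=1}^nX_{\ell n+t}\rme^{\rmi t\omega_k},\qquad
I_{\ell,n}(\omega_k)\eqdef|d_{\ell,n}(\omega_k)|^2,\qquad 1\le k\le n/2 .
\]
As in \citet{rmsf07}, the zero frequency is excluded. Let $\Delta X_t\eqdef X_t-X_{t-1}$ and, for $n>p$, put
\begin{equation}\label{eq:Y}
Y_t\eqdef\Delta^pX_t,\qquad \bY_\ell\eqdef(Y_{\ell n+p+1},\dots,Y_{\ell n+n})^T,\qquad f_Y(\omega)\eqdef|1-\rme^{\rmi\omega}|^{2p}f(\omega).
\end{equation}
The vector $\bY_\ell$ collects the differences that can be computed inside epoch $\ell$. It is a linear function of the epoch whose kernel consists of the polynomials of degree less than $p$. It is therefore equivalent to the residuals of a least-squares fit of such a polynomial.

In this section $p=1$. Then $\bY_\ell$ and $\{d_{\ell,n}(\omega_k)\}_{1\le k\le n/2}$ are linear functions of each other, and each $I_{\ell,n}(\omega_k)$ is an even function of $\bY_\ell$.

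\begin{defi}
$\cF$ is the set of even measurable functions $\phi\ge0$ on $[-\pi,\pi]$ such that $\phi(0)>0$ and $|\phi(\omega)-\phi(0)|\le\mu\phi(0)|\omega|^\beta$. $\cG$ is the set of even, positive, continuously differentiable functions on $[-\pi,\pi]$ such that $|\phi'(\omega)|\le\beta\mu\phi(0)|\omega|^{\beta-1}$ for $\omega\ne0$.
\end{defi}

Integrating the derivative shows that $\cG\subset\cF$. It also shows that $\cG$ lies in the class $\mathcal L_\star(\mu',\beta\wedge1)$ of \citet{rmsf07}, with $\mu'$ depending only on $\beta$ and $\mu$. Lower bounds will be proved over $\cG$ and upper bounds over $\cF$.

\begin{thm}\label{thm:example}
Let $p=1$, $n\ge2$ and $d,\tilde d\in(-1/2,1/2)$. There are spectral densities $f=|\omega|^{-2d}\fs$ and $\tilde f=|\omega|^{-2\tilde d}\tilde f_\star$, depending on $n$, with the following properties.
\begin{itemize}
\item[(i)] $\fs$ and $\tilde f_\star$ are positive and continuously differentiable on $[-\pi,\pi]$, and constant for $|\omega|\le1/(2n)$.
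\item[(ii)] The law of $\{(-1)^\ell\bY_\ell\}_{\ell\in\zset}$ under $f$ is the law of $\{\bY_\ell\}_{\ell\in\zset}$ under $\tilde f$. In particular, the array $\{I_{\ell,n}(\omega_k):\ell\in\zset,\ 1\le k\le n/2\}$ has the same law under $f$ and $\tilde f$.
\item[(iii)] If $|d|\vee|\tilde d|\le cn^{-\beta}$, then $\fs,\tilde f_\star\in\cG$.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:proof1}.\end{proof}

For instance, $d=0.49$ cannot be told from $\tilde d=0$, even with infinitely many epochs. This does not contradict the limit theorems of \citet{rmsf07}, in which $f$ is fixed and $n\to\infty$. The conclusion covers any even functions of the $\bY_\ell$. These include tapered periodograms of the mean-corrected epochs at arbitrary frequencies, their sample autocovariances, and their rescaled ranges.

The construction adds to the spectrum of differenced white noise a function of period $2\pi/n$. Negating every other epoch leaves the white noise unchanged and translates the periodic function by half a period. This exchanges the singularity at the origin with a much milder one at $\pi/n$. The next result shows that a periodic structure of this kind is the only way in which the signs can hide the spectrum. Note that $\bY_\ell\bY_\ell^T$ records $\bY_\ell$ up to its sign.

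\begin{thm}\label{thm:converse}
Let $p=1$ and $n\ge4$. Suppose that $\{\bY_\ell\bY_\ell^T\}_{\ell\ge0}$ has the same law under two spectral densities $f$ and $\tilde f$ which are not almost everywhere equal. Then, for almost every $\omega$,
\begin{equation}\label{eq:recurrence}
f_Y(\omega+\omega_3)-f_Y(\omega)=(1+2\cos\omega_1)\{f_Y(\omega+\omega_2)-f_Y(\omega+\omega_1)\}.
\end{equation}
If moreover $f$ satisfies \eqref{eq:model}, the following hold.
\begin{itemize}
\item[(i)] If $d\in D$ and $\fs\in\cF$, then $|d|\le Cn^{-\beta}$.
\item[(ii)] If $f$ is three times continuously differentiable on $\rset\setminus2\pi\zset$, then $d=0$.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:proof2}.\end{proof}

Within a fixed smoothness class, the values of $d$ that the loss of signs can confound thus fill a neighbourhood of $0$ whose size has the exact order $n^{-\beta}$. By (ii), the example has to use the freedom that the semiparametric model leaves away from the origin.

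\section{Estimation of the memory parameter with and without the phases}\label{sec:rates}

We return to a general $p\ge1$. Let $\cE_p$ be the set of estimators that are measurable functions of $(\bY_0,\dots,\bY_{g-1})$. Let $\cE_p^\pm$ consist of those that are unchanged when any one $\bY_\ell$ is replaced by $-\bY_\ell$. Thus $\cE_1$ is the set of all functions of the epoch DFTs, and $\cE_1^\pm$ contains all functions of the epoch periodograms. The log-average periodogram estimator is one of them.

\begin{thm}\label{thm:nophase}
Assume that $0\in D$, and put $R^\pm\eqdef n^{-2\beta}+N^{-2\beta/(2\beta+1)}$. For all $n>p$ and $g\ge1$,
\[
cR^\pm\le\inf_{\hat d\in\cE_p^\pm}\ \sup_{d\in D,\ \fs\in\cG}\PE(\hat d-d)^2
\le\inf_{\hat d\in\cE_p^\pm}\ \sup_{d\in D,\ \fs\in\cF}\PE(\hat d-d)^2\le CR^\pm .
\]
\end{thm}
\begin{proof}See Section~\ref{sec:proof34}.\end{proof}

The substance of Theorem~\ref{thm:nophase} is the lower bound. The upper bound comes from a standard quadratic variation computed inside the epochs. That statistic is not a function of the $I_{\ell,n}(\omega_k)$ alone, so for this smaller class we claim only the lower bound.

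We now build an estimator in $\cE_p$ which goes below the floor $n^{-2\beta}$. Assume that $n\ge2p+1$ and $g\ge2$. Define the periodic complex weight
\begin{equation}\label{eq:w}
w_t\eqdef\prod_{r=1}^p\big(1-\rme^{\rmi(t-r)\omega_1}\big).
\end{equation}
It vanishes when $t\equiv1,\dots,p\pmod n$, which is exactly when $Y_t$ is unavailable. Fix a non-zero real $C^\infty$ function $\varphi$ with compact support in $(0,1)$, and put $L\eqdef n\lfloor g/2\rfloor\in[N/3,N/2]$. For an integer $1\le M\le N/2$, set
\begin{equation}\label{eq:Q}
Z_s(M)\eqdef\sum_{u=1}^M\varphi(u/M)\,w_{s+u}Y_{s+u},\qquad
Q(M)\eqdef\mathrm{Re}\,\frac1L\sum_{s=0}^{L-1}Z_s(M)^2 .
\end{equation}
The filter may span many epochs. It is essential that $Q$ uses the square of $Z_s$ and not its squared modulus: the gaps then have no effect on $\PE\,Q(M)$. For $M\le N/4$, let $\hat d(M)$ be the point of $D$ nearest to
\begin{equation}\label{eq:dM}
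p-\frac12+\frac12\log_2\frac{Q(2M)}{Q(M)},
\end{equation}
with $\hat d(M)\eqdef\min D$ if $Q(M)\wedge Q(2M)\le0$. For $p=1$, the weight \eqref{eq:w} is, up to a shift and a factor, the taper of \citet{hc}, repeated from epoch to epoch. Ratios of quadratic variations at two scales are classical; see \citet{il}.

Write $\alpha=\alpha(d)\eqdef2p-2d$, which stays in a compact subset of $(1,2p+1)$ for $d\in D$, and define
\begin{equation}\label{eq:v}
v_d(M)\eqdef\frac MN\Big(1\vee\frac Mn\Big)^{2\alpha}.
\end{equation}
We shall see that the MSE of $\hat d(M)$ is at most $C\{M^{-2\beta}+v_d(M)\}$. The two terms are equal at the scale
\begin{equation}\label{eq:M}
M(d)\eqdef N^{1/(2\beta+1)}\wedge\big(Nn^{2\alpha}\big)^{1/(2\beta+1+2\alpha)},
\end{equation}
where their common value is
\[
R(d)\eqdef M(d)^{-2\beta}=N^{-2\beta/(2\beta+1)}\vee\big(Nn^{4p-4d}\big)^{-2\beta/(2\beta+1+4p-4d)} .
\]
The best scale depends on $d$, so we proceed in two steps. Let $m(x)$ be the largest power of two not exceeding $M(x)\wedge(N/4)$, and define
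\begin{equation}\label{eq:dhat}
\bar d\eqdef\hat d\big(m(\min D)\big),\qquad \hat d_\star\eqdef\hat d\big(m(\bar d)\big).
\end{equation}

\begin{thm}\label{thm:phase}\leavevmode
\begin{itemize}
\item[(i)] For all $n>p$, $g\ge1$, $d_0\in D$ and $\hat d\in\cE_p$,
\[
\sup_{d\in D,\ |d-d_0|^2\le R(d_0)}\ \sup_{\fs\in\cG}\PE(\hat d-d)^2\ge cR(d_0).
\]
\item[(ii)] If $n\ge2p+1$ and $g\ge2$, then $\hat d_\star\in\cE_p$ and, for every $d\in D$,
\[
\sup_{\fs\in\cF}\PE(\hat d_\star-d)^2\le CR(d).
\]
\item[(iii)] If $p<n\le2p$, then for every $d\in(-1/2,1/2)$ there is a spectral density \eqref{eq:model}, with $\fs$ as in Theorem~\ref{thm:example}(i), under which $\{\bY_\ell\}_{\ell\in\zset}$ has the same law as when $\{X_t\}$ is white noise.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:proof34}.\end{proof}

A single estimator therefore attains the optimal order at every $d\in D$, with no logarithmic loss. When $n^{2\beta+1}\le N$,
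\[
R(d)=n^{-2\beta}\big(n^{2\beta+1}/N\big)^{2\beta/(2\beta+1+2\alpha)},
\]
and the second factor is the gain over the floor of Theorem~\ref{thm:nophase}. The following tabulation gives the order of the minimax MSE for $\beta=2$, $p=1$ and $D=[0,0.4]$. In particular, no function of the epoch DFTs keeps the order $N^{-4/5}$ uniformly if $g/N^{4/5}\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
 & $n\ge3$ fixed & $n=N^{1/10}$ & $N^{1/5}\le n\le N/2$\\\hline
without the signs ($\cE_1^\pm$) & $1$ & $N^{-2/5}$ & $N^{-4/5}$\\
with the signs ($\cE_1$) & $N^{-4/9}$ & $N^{-28/45}$ & $N^{-4/5}$\\\hline
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:example}}\label{sec:proof1}

Fix an even $C^\infty$ function $\chi:\rset\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $|\delta|<1/2$, put
\[
h_\delta(x)\eqdef\big(|x|^{-2\delta}-1\big)\chi(x).
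\]
For $x\ne0$ we have $1+h_\delta(x)>0$ and $x^2|h_\delta(x)|\le1$. For $|\delta|\le1/8$ and $0<x\le1$, the inequality $|\rme^y-1|\le|y|\rme^{|y|}$ gives
\begin{equation}\label{eq:h}
|h_\delta(x)|\le2|\delta|\,x^{-1/4}\log(1/x),\qquad |h_\delta'(x)|\le C|\delta|\,x^{-5/4}.
\end{equation}

Let $H_\delta(\omega)\eqdef|1-\rme^{\rmi\omega}|^2h_\delta(n\omega)$ for $\omega\in\rset$. This function is even, vanishes for $|\omega|\ge1/n$, and is bounded by $n^{-2}$ in absolute value. It is continuously differentiable because $2-2\delta>1$. Define
\[
A(\omega)\eqdef\sum_{j\text{ even}}H_d(\omega-j\pi/n)+\sum_{j\text{ odd}}H_{\tilde d}(\omega-j\pi/n),
\]
where $j$ runs over $\zset$. The terms have disjoint supports, and $A$ is even with period $2\pi/n$. Set
\begin{equation}\label{eq:pair}
f(\omega)\eqdef1+\frac{A(\omega)}{|1-\rme^{\rmi\omega}|^2},\qquad
\tilde f(\omega)\eqdef1+\frac{A(\omega+\pi/n)}{|1-\rme^{\rmi\omega}|^2}.
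\end{equation}
Translating $A$ by $\pi/n$ exchanges $d$ and $\tilde d$, so it suffices to check (i) and (iii) for $f$.

\paragraph{Proof of (i).} For $0<|\omega|\le1/n$, we have $f(\omega)=1+h_d(n\omega)>0$. For $1/n\le|\omega|\le(\pi-1)/n$, we have $f=1$. For $(\pi-1)/n\le|\omega|\le\pi$,
\begin{equation}\label{eq:positive}
|1-\rme^{\rmi\omega}|\ge2|\omega|/\pi>1/n ,
\end{equation}
and $|A|\le n^{-2}$, so $f>0$ there too. The function $f$ is continuously differentiable away from $0$, and it equals $|n\omega|^{-2d}$ for $0<|\omega|\le1/(2n)$. This proves (i), with $\fs(0)=n^{-2d}$.

\paragraph{Proof of (ii).} Under $f$, the spectral density of $\{Y_t\}$ is $|1-\rme^{\rmi\omega}|^2+A(\omega)$. Put
\[
b(\tau)\eqdef\int|1-\rme^{\rmi\omega}|^2\rme^{\rmi\tau\omega}\rmd\omega,\qquad a(\tau)\eqdef\int A(\omega)\rme^{\rmi\tau\omega}\rmd\omega .
\]
Then $b(\tau)=0$ for $|\tau|\ge2$, and $a(\tau)=0$ unless $n$ divides $\tau$. Let $r,r'\in\{2,\dots,n\}$. The lag $(\ell-\ell')n+r-r'$ has absolute value at least $2$ if $\ell\ne\ell'$, and it is a multiple of $n$ only if $r=r'$. Hence
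\begin{equation}\label{eq:cov}
\PE[Y_{\ell n+r}Y_{\ell'n+r'}]=b(r-r')\mathbf 1_{\{\ell=\ell'\}}+a\big((\ell-\ell')n\big)\mathbf 1_{\{r=r'\}} .
\end{equation}
Under $\tilde f$, the coefficient $a(qn)$ is replaced by $(-1)^qa(qn)$. The right-hand side of \eqref{eq:cov} is thus multiplied by $(-1)^{\ell-\ell'}$. Both processes are centred and Gaussian, so (ii) follows.

\paragraph{Proof of (iii).} Let $\eta\eqdef|d|\vee|\tilde d|\le(1/8)\wedge(\beta/2)$. By \eqref{eq:h}, $|A|\le C\eta n^{-2}$ and $|A'|\le C\eta n^{-1}$. Therefore, for $1/(2n)\le\omega\le\pi$,
\[
f(\omega)\le C,\qquad|f'(\omega)|\le C\eta\big(n^{-1}\omega^{-2}+n^{-2}\omega^{-3}\big)\le C\eta/\omega .
\]
Since $\fs(\omega)/\fs(0)=(n\omega)^{2d}f(\omega)$ and $2d\le\beta$, on the same interval
\[
|\fs'(\omega)|/\fs(0)\le C\eta\,(n\omega)^{2d}/\omega\le C\eta n^\beta\omega^{\beta-1}.
\]
On $[0,1/(2n)]$ the derivative vanishes. Thus $\fs\in\cG$ once $\eta n^\beta$ is small enough.\qed

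\section{Proof of Theorem \ref{thm:converse}}\label{sec:proof2}

Let $\gamma$ be the autocovariance of $\{Y_t\}$ under $f$. For $q\ge0$, let $\Gamma_q\eqdef\PE[\bY_{\ell+q}\bY_\ell^T]$, whose entries are the numbers $\gamma(qn+j)$ with $|j|\le n-2$. Define $\tilde\gamma$ and $\tilde\Gamma_q$ likewise under $\tilde f$.

Fix $g$. For $\epsilon\in\{-1,1\}^g$, let $\Sigma_\epsilon$ be the covariance matrix of $(\epsilon_\ell\bY_\ell)_{0\le\ell<g}$ under $f$. For $u=(u_0,\dots,u_{g-1})$ with $u_\ell\in\rset^{n-1}$,
\[
\PE\prod_{\ell=0}^{g-1}\cos(u_\ell^T\bY_\ell)=2^{-g}\sum_\epsilon\exp(-u^T\Sigma_\epsilon u/2).
\]
By assumption, the left-hand side is the same under $\tilde f$. Finitely many functions $\exp(-u^T\Sigma u/2)$ with distinct symmetric matrices $\Sigma$ are linearly independent, as one sees by restricting them to a line through $0$ on which the quadratic forms are distinct. Hence the covariance matrix of $(\bY_\ell)_{0\le\ell<g}$ under $\tilde f$ is one of the $\Sigma_\epsilon$. This holds for every $g$. By compactness of $\{-1,1\}^{\mathbb N}$, there is an infinite sequence of signs such that
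\begin{equation}\label{eq:switch}
\tilde\Gamma_q=\epsilon_\ell\epsilon_{\ell+q}\Gamma_q\qquad\text{for all }\ell,q\ge0 .
\end{equation}

Suppose that $\gamma(qn+r)\ne0$ for some $q\ge0$ and $2\le r\le n-2$. This number is an entry of both $\Gamma_q$ and $\Gamma_{q+1}$. By \eqref{eq:switch},
\[
\epsilon_\ell\epsilon_{\ell+q}=\tilde\gamma(qn+r)/\gamma(qn+r)=\epsilon_\ell\epsilon_{\ell+q+1}\qquad\text{for all }\ell\ge0 .
\]
So $\epsilon_\ell$ is constant for $\ell\ge q$, and \eqref{eq:switch} with a large $\ell$ gives $\tilde\Gamma_j=\Gamma_j$ for all $j$. Every non-negative lag occurs in some $\Gamma_j$, hence $\tilde f=f$ almost everywhere, a contradiction.

It follows that $\gamma(\tau)=0$ unless $\tau\equiv0,\pm1\pmod n$. Let
\[
P(z)\eqdef z^3-1-(1+2\cos\omega_1)(z^2-z)=(z-1)(z-\rme^{\rmi\omega_1})(z-\rme^{-\rmi\omega_1}).
\]
The difference of the two sides of \eqref{eq:recurrence} has Fourier coefficients $\gamma(\tau)P(\rme^{-\rmi\tau\omega_1})$. They all vanish, which proves \eqref{eq:recurrence}.

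\paragraph{Proof of (i).} By enlarging $C$ we may assume that $n\ge8$. Let $\alpha=2-2d$. For $0<\omega\le\omega_4$, we have $f_Y(\omega)=\fs(0)\omega^\alpha\{1+O(n^{-\beta})\}$. Also $1+2\cos\omega_1=3+O(n^{-2})$. Divide \eqref{eq:recurrence} by $\fs(0)\omega_1^\alpha$, and let $\omega\downarrow0$ through points at which it holds. This yields
\[
|3^\alpha-3\cdot2^\alpha+3|\le Cn^{-\beta}.
\]
The function $\alpha\mapsto3^\alpha-3\cdot2^\alpha+3$ vanishes at $1$ and $2$, and its derivative has only one zero. These are therefore its only zeros, and they are simple. As $\alpha$ lies in a compact subset of $(1,3)$, we obtain $|\alpha-2|\le Cn^{-\beta}$.

\paragraph{Proof of (ii).} None of $\omega_1,\omega_2,\omega_3$ belongs to $2\pi\zset$. By \eqref{eq:recurrence}, $f_Y$ agrees almost everywhere near $0$ with a $C^3$ function. But $f_Y(\omega)\sim\fs(0)|\omega|^\alpha$ with $1<\alpha<3$, and Taylor's formula then forces $\alpha=2$.\qed

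\section{Proof of Theorems \ref{thm:nophase} and \ref{thm:phase}}\label{sec:proof34}

Three lemmas are needed. The first two bound the information carried by the $\bY_\ell$, and the third controls the estimator. For a finitely supported real sequence $b$, write $\hat b(\omega)\eqdef\sum_tb_t\rme^{\rmi t\omega}$.

\begin{lem}\label{lem:poincare}
Let $d\in D$, $\alpha=2p-2d$, and let $K\ge1$ be an integer. If $b$ vanishes on a residue class modulo $K$, then
$\sum_tb_t^2\le CK^\alpha\int|\hat b(\omega)|^2|\omega|^\alpha\rmd\omega$.
\end{lem}
\begin{proof}
We may assume that $K\ge2$ and, after a shift, that $b$ vanishes on $K\zset$. Then $\sum_{k=0}^{K-1}\hat b(\omega+2\pi k/K)=0$. For $|\omega|\le\pi/K$ and $1\le k<K$, we have $\|\omega+2\pi k/K\|\ge\pi\{k\wedge(K-k)\}/K$. Since $\sum_{k\ge1}k^{-\alpha}\le C$, the Cauchy--Schwarz inequality gives
\[
|\hat b(\omega)|^2\le CK^\alpha\sum_{k=1}^{K-1}|\hat b(\omega+2\pi k/K)|^2\,\|\omega+2\pi k/K\|^\alpha,\qquad|\omega|\le\pi/K .
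\]
Integrate over $|\omega|\le\pi/K$; the translated intervals do not overlap modulo $2\pi$. On the rest of $[-\pi,\pi]$, use $1\le K^\alpha|\omega|^\alpha$. Parseval's identity completes the proof.
\end{proof}

Fix $d_0\in D$. Let $f_0(\omega)\eqdef|\omega|^{-2d_0}$ and $u_0(\omega)\eqdef|1-\rme^{\rmi\omega}|^{2p}f_0(\omega)$, so that $c|\omega|^\alpha\le u_0(\omega)\le|\omega|^\alpha$ on $[-\pi,\pi]$ with $\alpha=\alpha(d_0)$. The linear functions of $(\bY_0,\dots,\bY_{g-1})$ are the sums $\sum_tb_tY_t$ with $b$ in
\[
V\eqdef\{b\in\rset^N:\ b_t=0\text{ if }t\equiv1,\dots,p\ (\mathrm{mod}\ n)\}.
\]
Equip $V$ with their covariance under $f_0$, namely $\langle b,b'\rangle_0\eqdef\int\hat b\,\overline{\hat b'}\,u_0$. For an even real function $h$ with $u_0h$ integrable, define a symmetric operator $T(h)$ on $V$ by
\[
\langle T(h)b,b'\rangle_0=\int\hat b\,\overline{\hat b'}\,u_0h .
\]
We denote the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$.

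\begin{lem}\label{lem:HS}
Let $n>p$, $g\ge1$, and let $K\ge1$ be an integer. If $|h(\omega)|\le\mathbf 1_{\{|\omega|\le1/K\}}$, then $\|T(h)\|_{\HS}^2\le C/v_{d_0}(K)$.
\end{lem}
\begin{proof}
Let $K'\eqdef K\wedge n$, and let $V'$ be the subspace of those $b\in V$ that vanish at every $t\equiv1\pmod{K'}$. Let $E$ be a matrix whose columns form a basis of $V'$, orthonormal for $\langle\cdot,\cdot\rangle_0$. By Lemma~\ref{lem:poincare}, its Euclidean operator norm satisfies $\|E\|_{\mathrm{op}}^2\le C(K')^\alpha$.

The compression of $T(h)$ to $V'$ has matrix $E^T\Theta E$, where $\Theta$ is the $N\times N$ Toeplitz matrix with entries $\int u_0h\,\rme^{\rmi(s-t)\omega}\rmd\omega$. By Parseval's identity,
\[
\|\Theta\|_{\HS}^2\le2\pi N\int u_0^2h^2\le CNK^{-2\alpha-1}.
\]
Hence $\|E^T\Theta E\|_{\HS}^2\le C(N/K)(K'/K)^{2\alpha}=C/v_{d_0}(K)$. If $K\ge n$, then $V'=V$ and we are done.

If $K<n$, then $V'$ has codimension at most $\lceil N/K\rceil\le2N/K$ in $V$. Complete its basis to an orthonormal basis of $V$. Since $|h|\le1$, the operator norm of $T(h)$ is at most $1$, so each additional row or column has norm at most $1$. Together they add at most $4N/K=4/v_{d_0}(K)$ to the squared Hilbert--Schmidt norm.
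\end{proof}

\begin{lem}\label{lem:risk}
Let $n\ge2p+1$, $g\ge2$, $d\in D$ and $\fs\in\cF$. For every $q\ge2$ and every integer $1\le M\le N/4$,
\[
\big(\PE|\hat d(M)-d|^q\big)^{2/q}\le C_q\{M^{-2\beta}+v_d(M)\},
\]
where $C_q$ may also depend on $q$.
\end{lem}
\begin{proof}
The estimator is scale invariant, so we take $\fs(0)=1$. Since $\beta\le2$,
\begin{equation}\label{eq:fY}
\big|f_Y(\omega)-|\omega|^\alpha\big|\le C|\omega|^{\alpha+\beta},\qquad|\omega|\le\pi .
\end{equation}
We first study $Q(M)$ for $M\le N/2$. Put $\varphi_M(\omega)\eqdef\sum_{u=1}^M\varphi(u/M)\rme^{\rmi u\omega}$ and $\Phi(x)\eqdef\int_0^1\varphi(t)\rme^{\rmi tx}\rmd t$. The Poisson formula gives $\varphi_M(\omega)=M\sum_{j\in\zset}\Phi(M(\omega+2\pi j))$, and $\Phi$ decays faster than any power. Thus, for every $a>0$ and $|\omega|\le\pi$,
\begin{equation}\label{eq:phi}
|\varphi_M(\omega)-M\Phi(M\omega)|\le C_aM^{-a},\qquad|\varphi_M(\omega)|\le C_aM(1+M|\omega|)^{-a}.
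\end{equation}
By \eqref{eq:fY}, \eqref{eq:phi} and the change of variable $x=M\omega$,
\begin{equation}\label{eq:sigma}
\sigma^2(M)\eqdef\int f_Y|\varphi_M|^2=M^{1-\alpha}\{J(\alpha)+O(M^{-\beta})\},\qquad J(\alpha)\eqdef\int_{\rset}|x|^\alpha|\Phi(x)|^2\rmd x .
\end{equation}
The remainder is uniform over the class, and $c\le J(\alpha)\le C$.

\emph{Mean.} Expand $w_t=\sum_{k=0}^pc_k\rme^{\rmi t\omega_k}$, where $c_0=1$ and $\sum_k|c_k|\le2^p$. Since $L$ is a multiple of $n$, for all $u,u'$,
\[
\frac1L\sum_{s=0}^{L-1}w_{s+u}w_{s+u'}=\sum_{k+k'\equiv0\ (\mathrm{mod}\ n)}c_kc_{k'}\rme^{\rmi u\omega_k+\rmi u'\omega_{k'}}=1 .
\]
Indeed $0\le k+k'\le2p<n$, so only $k=k'=0$ contributes. Therefore
\[
\PE\,Q(M)=\sum_{u,u'}\varphi(u/M)\varphi(u'/M)\PE[Y_uY_{u'}]=\sigma^2(M).
\]

\emph{Variance.} Write $Z_s=Z_s(M)$. By the Gaussian fourth-moment formula, $\Var\,Q(M)\le2L^{-2}\sum_{s,s'}|\PE Z_s\overline{Z_{s'}}|^2$. Moreover,
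\[
\PE Z_s\overline{Z_{s'}}=\sum_{k,k'=0}^pc_k\overline{c_{k'}}\,\rme^{\rmi s\omega_k-\rmi s'\omega_{k'}}\int f_Y(\omega)\varphi_M(\omega+\omega_k)\overline{\varphi_M(\omega+\omega_{k'})}\,\rme^{\rmi(s-s')\omega}\rmd\omega .
\]
Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:var}
\Var\,Q(M)\le\frac CN\max_{0\le k\le p}\int f_Y(\omega)^2|\varphi_M(\omega+\omega_k)|^4\rmd\omega .
\end{equation}
Now $f_Y(\omega)\le C(\|\omega+\omega_k\|+\omega_k)^\alpha$, so by \eqref{eq:phi},
\begin{equation}\label{eq:var2}
\int f_Y(\omega)^2|\varphi_M(\omega+\omega_k)|^4\rmd\omega\le CM^3(M^{-1}+\omega_k)^{2\alpha}.
\end{equation}
As $\omega_k\le2\pi p/n$, we conclude that $\Var\,Q(M)\le CM^{2-2\alpha}v_d(M)$.

\emph{Conclusion.} Let $\xi(M)\eqdef Q(M)M^{\alpha-1}/J(\alpha)-1$. We have shown that $\PE\,\xi(M)^2\le C\{M^{-2\beta}+v_d(M)\}$. Let $M\le N/4$. If $|\xi(M)|$ and $|\xi(2M)|$ are at most $1/2$, then \eqref{eq:dM} equals
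\[
d+\frac12\log_2\frac{1+\xi(2M)}{1+\xi(M)} .
\]
Otherwise we use $|\hat d(M)-d|\le1$. In both cases $|\hat d(M)-d|\le C\{|\xi(M)|+|\xi(2M)|\}$. Finally, any polynomial $\xi$ of degree at most two in jointly Gaussian variables satisfies $(\PE|\xi|^q)^{2/q}\le C_q\PE\xi^2$ \citep[Theorem~5.10]{janson}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
(i) Let $M\eqdef\lceil M(d_0)\rceil\le2M(d_0)$ and $\delta\eqdef\pm\kappa M^{-\beta}$. Here $\kappa>0$ is a small constant, not larger than $1/8$, $\beta/2$ or half the length of $D$. The sign is chosen so that $d_1\eqdef d_0+\delta\in D$. We compare $f_0$ with
\[
f_1\eqdef f_0(1+h),\qquad h(\omega)\eqdef h_\delta(M\omega),
\]
where $h_\delta$ is defined in Section~\ref{sec:proof1}. We have $f_1(\omega)=M^{-2\delta}|\omega|^{-2d_1}F(\omega)$ with
\[
F(\omega)=1+\{1-\chi(M\omega)\}\big(|M\omega|^{2\delta}-1\big).
\]
The function $F$ is positive and smooth, and it equals $1$ for $|\omega|\le1/(2M)$. For larger $\omega>0$,
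\[
|F'(\omega)|\le C|\delta|(M\omega)^{2\delta}/\omega\le C\kappa\,\omega^{\beta-1}.
\]
So the short-memory factors of $f_0$ and $f_1$ are in $\cG$ when $\kappa$ is small.

For $j\ge0$, let $h^{(j)}$ be the restriction of $h$ to $\{2^{-j-1}<M|\omega|\le2^{-j}\}$. By \eqref{eq:h}, $|h^{(j)}|\le C|\delta|(j+1)2^{j/4}$. Since $M\ge M(d_0)$, we have $v_{d_0}(2^jM)\ge2^jv_{d_0}(M)\ge2^jM^{-2\beta}$. Lemma~\ref{lem:HS} with $K=2^jM$ now yields
\[
\|T(h)\|_{\HS}\le\sum_{j\ge0}\|T(h^{(j)})\|_{\HS}\le C|\delta|M^\beta\sum_{j\ge0}(j+1)2^{-j/4}\le C\kappa .
\]
Choose $\kappa$ so that this is at most $1/2$.

Let $P_0$ and $P_1$ be the laws of $(\bY_0,\dots,\bY_{g-1})$ under $f_0$ and $f_1$. In an orthonormal basis of $V$, their covariance matrices are $\mathrm{Id}$ and $\mathrm{Id}+T(h)$. The eigenvalues $\lambda_i$ of $T(h)$ lie in $[-1/2,1/2]$, so the Kullback--Leibler divergence of $P_1$ from $P_0$ is
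\[
\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$, that is, $P_0\wedge P_1$ has mass at least $3/4$. Integrating $(\hat d-d_0)^2+(\hat d-d_1)^2\ge\delta^2/2$ against this measure gives
\[
\PE_{f_0}(\hat d-d_0)^2+\PE_{f_1}(\hat d-d_1)^2\ge3\delta^2/8 .
\]
Since $cR(d_0)\le\delta^2\le R(d_0)$, this proves (i).

(ii) The weight $w_t$ vanishes whenever $Y_t$ is unavailable, so $\hat d_\star\in\cE_p$. Recall that $M(x)$ solves $M^{2\beta+1}(1\vee M/n)^{2\alpha(x)}=N$. Hence $M(x)$ is non-decreasing in $x$, and
\[
N^{1/(2\beta+4p+3)}\le M(x)\le N,\qquad M(x)/8\le m(x)\le M(x).
\]
By \eqref{eq:M}, $\log M(x)$ is Lipschitz on $D$ with constant $C\log N$.

The pilot scale $M_0\eqdef m(\min D)$ is at most $M(d)$, so $v_d(M_0)\le M_0^{-2\beta}$. Lemma~\ref{lem:risk} and Markov's inequality, with a large fixed $q$, give
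\[
\mathbb P\big(|\bar d-d|>1/\log N\big)\le C\big(N^{-\beta/(2\beta+4p+3)}\log N\big)^q\le C/N\le CR(d).
\]
Let $\mathcal M\eqdef\{m(x):x\in D,\ |x-d|\le1/\log N\}$. This non-random set consists of powers of two in $[cM(d),CM(d)]$. It thus has at most $C$ elements, and each of them satisfies $M^{-2\beta}+v_d(M)\le CR(d)$. By Lemma~\ref{lem:risk},
\[
\PE(\hat d_\star-d)^2\le\sum_{M\in\mathcal M}\PE\big(\hat d(M)-d\big)^2+\mathbb P\big(|\bar d-d|>1/\log N\big)\le CR(d).
\]

(iii) Put $H(\omega)\eqdef|1-\rme^{\rmi\omega}|^{2p}h_d(n\omega)$ for $\omega\in\rset$, and
\[
B(\omega)\eqdef\sum_{k\in\zset}\cos(p\omega_k)H(\omega-\omega_k),\qquad f(\omega)\eqdef1+\frac{B(\omega)}{|1-\rme^{\rmi\omega}|^{2p}} .
\]
The function $B$ is even, $2\pi$-periodic and continuously differentiable, with $|B|\le n^{-2p}$. As in Section~\ref{sec:proof1}, \eqref{eq:positive} shows that $f$ is positive away from $0$ and that $\fs$ has the stated properties.

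The Fourier coefficient of $B$ at lag $\tau$ is a multiple of $\sum_{k=0}^{n-1}\cos(p\omega_k)\rme^{\rmi\tau\omega_k}$, so it vanishes unless $\tau\equiv\pm p\pmod n$. Because $n\le2p$, such a lag is at distance $n-p$ from $n\zset$. The lag between two available differences is at distance at most $n-p-1$ from $n\zset$. Hence $B$ does not affect the covariances of $\{\bY_\ell\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nophase}]
Apply Theorem~\ref{thm:example} with $d=0$ and $\tilde d=\pm cn^{-\beta}$, choosing the sign and $c$ so that $\tilde d\in D$ and part (iii) of that theorem applies. The differences of order $p$ within an epoch are linear functions of those of order one. So every $\hat d\in\cE_p^\pm$ has the same law under $f$ and $\tilde f$, and one of its two mean-square errors is at least $\tilde d^{\,2}/4$. Theorem~\ref{thm:phase}(i) also bounds its maximal MSE from below by $cN^{-2\beta/(2\beta+1)}$. This proves the first inequality, and the second holds because $\cG\subset\cF$.

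For the last inequality we may assume that $n\ge8p$, since otherwise $R^\pm\ge c$ and a constant estimator suffices. For $M\le n/4$, let $S\eqdef\{\ell n+r:0\le\ell<g,\ p\le r\le n-M\}$, which has at least $N/2$ elements, and put
\[
Q^\pm(M)\eqdef\frac1{|S|}\sum_{s\in S}\Big(\sum_{u=1}^M\varphi(u/M)Y_{s+u}\Big)^2 .
\]
Each term is an even function of a single $\bY_\ell$. Take $\fs(0)=1$. The mean of $Q^\pm(M)$ is $\sigma^2(M)$, given by \eqref{eq:sigma}. The argument for \eqref{eq:var} and \eqref{eq:var2}, now with $k=0$ only, bounds its variance by $CM^{3-2\alpha}/N$.

Replace $Q$ by $Q^\pm$ in the definition of $\hat d(M)$, for $M\le n/8$. This gives an estimator in $\cE_p^\pm$. By the last step of the proof of Lemma~\ref{lem:risk}, its MSE is at most $C(M^{-2\beta}+M/N)$. The choice $M=\lfloor(n/8)\wedge N^{1/(2\beta+1)}\rfloor$ gives the bound $CR^\pm$.
\end{proof}

\end{document}
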